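# A Square-Root Law for Hop-by-Hop Routing Against Node Hijacking in Highly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hijacked nodes a network can tolerate when every normal node splits all traffic for a destination in fixed ratios, chosen without knowing the attacker. Call such a routing $(K,\epsilon)$-resilient if a $1-\epsilon$ fraction of every source's traffic reaches the destination while avoiding any given $K$ other nodes. We prove that, for $\epsilon\le 1/3$, every $k$-connected undirected network on $N$ nodes has a $(K,\epsilon)$-resilient routing provided that
$$k\ \ge\ K^2\exp\Big(C\sqrt{\ln N\cdot\ln(\epsilon^{-1}\ln N)}\Big),$$
where $C$ is an absolute constant. Neither factor can be dropped. Connectivity $K^2/4$ can fail in networks with $O(K^3\log K)$ nodes. For $\epsilon\ge N^{-1/16}$, connectivity $\lfloor\exp(\frac12\sqrt{\ln N\ln(1/\epsilon)})\rfloor$ can fail against a single node. Thus, for fixed $\epsilon$ and $K=N^{\gamma}$ with $0<\gamma<1/3$, the connectivity needed in the worst case is $K^{2+o(1)}$, whereas source routing needs only $O(K)$. A resilient routing also prevents hijacked nodes from using loops to overload normal nodes.

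## I. Introduction

A hijacked router can discard the traffic that reaches it, or redirect that traffic to overload the network. Wu and Modiano [1] quantified this threat in a model where each normal node splits its traffic among its neighbors in fixed *dispatch ratios*. Taking the ratios as given, they studied the most damaging attacks and the best nodes to hijack. They left the design of routing under attack for future work.

We study the operator's side of that model. Can the ratios be chosen in advance so that no small set of nodes is critical to any source?

In a $k$-connected network, Menger's theorem gives every source $k$ disjoint paths. Source routing over these paths loses at most a fraction $K/k$ to $K$ hijacked nodes. Dispatch ratios cannot imitate this, because a node that forwards everything to its successor on a path also hands that successor all of its own traffic. Every node must spread its traffic, and a packet that is scattered at every hop may keep returning to the same few nodes.

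Our results concern undirected networks, one destination, and a loss target $\epsilon\le1/3$.

(i) *Resilient routing.* Connectivity $K^2\exp(O(\sqrt{\ln N\ln(\epsilon^{-1}\ln N)}))$ guarantees that a single table of ratios protects all sources against all sets of $K$ nodes (Theorem 1). This is an existence result with large constants. It assumes nothing about maximum degree, diameter or expansion.

(ii) *The square is necessary.* Some networks with $O(K^3\log K)$ nodes and connectivity at least $K^2/4$ have no such table (Theorem 2).

(iii) *The dependence on size is necessary.* For $\epsilon\ge N^{-1/16}$, tolerating one node can require connectivity $\exp(\Omega(\sqrt{\ln N\ln(1/\epsilon)}))$ (Theorem 3). If also $\epsilon\le1/\ln N$, this matches (i) for $K=1$ up to the constant in the exponent.

The closest earlier work is game-theoretic stochastic routing [2], which uses maximum flows to choose next-hop probabilities against interception for one source–destination pair. Independent spanning trees [3] protect all sources at once, but a packet must remember its tree. Censor-Hillel, Ghaffari and Kuhn [4] partition a $k$-connected graph into $\Omega(k/\log^5N)$ connected dominating sets. This gives nearly linear tolerance if a node may route its own packets differently from transit packets, which the model of [1] does not allow. Static failover routing [5] assumes that nodes detect adjacent failures, and the cartel-avoiding rule of [6] uses the history of the route. We know of no earlier worst-case bounds for one memoryless table serving all sources.

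Our construction adapts several known tools. These are random node classes [4], recursive removal of sparse cuts and expander hierarchies [7], [8], lifted Markov chains [9], local stopping rules [10], and spectral sampling [11], [12].

Section II gives the model and the main results. Section III proves the lower bounds, and Section IV constructs the routing. The two longest proofs are in the appendix.

## II. Network Model and Problem Definition

### A. Network Model

The network is a simple undirected graph $G=(V,E)$ with $N\ge3$ nodes and a destination $t$. It is *$k$-connected* if $N>k$ and deleting fewer than $k$ nodes leaves it connected.

A *routing* $\mathbf X$ gives each node $u\ne t$ a probability distribution $(x_{uv})_v$ on its neighbors. A packet performs the corresponding Markov chain until it reaches $t$. In a *routing attack*, the adversary replaces the distributions at a set $A\subseteq V\setminus\{t\}$ of hijacked nodes. The other nodes are *normal*. Traffic in excess of a link's capacity is dropped.

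### B. Problem Definition

Let $h(u,A)$ be the probability, ignoring capacities, that a packet from $u$ fails to reach $t$ before visiting $A$. For an integer $K\ge1$ and $0<\epsilon\le1/3$, the routing is **$(K,\epsilon)$-resilient** if
$$h(u,A)\le\epsilon\qquad\text{for all }u\ne t\text{ and all }A\subseteq V\setminus\{u,t\}\text{ with }|A|\le K.$$

An adversary that can discard packets causes loss $h(u,A)$. If degrees are at least three, an adversary that can only reroute does at least as well with $2|A|$ nodes. It hijacks one neighbor of each node of $A$, other than $u$ and $t$, and forwards only between hijacked nodes. Our lower bounds therefore apply to both adversaries, up to a factor of two in $K$.

Resilience also controls overload.

**Proposition 1.** *Let $\mathbf X$ be $(K,\epsilon)$-resilient, and let the normal nodes inject traffic at rates $\lambda_u$ with sum $\lambda$. Under any routing attack on at most $K$ nodes, the transit traffic at each normal node $v\ne t$ is at most $4\epsilon\lambda$. Hence, if each link leaving a normal node $v$ has capacity at least $\lambda_v+4\epsilon\lambda$, none of these links is overloaded, and every normal source delivers at least a $1-\epsilon$ fraction of its traffic.*

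*Proof.* Under $\mathbf X$, a packet at any other node visits $v$ with probability at most $\epsilon$. A packet at $v$ first moves to another node, so it returns with probability at most $\epsilon$. From any start, therefore,
$$\mathbb E[\text{visits to }v\text{ after time }0]\le \epsilon/(1-\epsilon).\tag{1}$$

Under attack, cut the trajectory into maximal stretches outside $A$. Each stretch ends in $A$ with probability at most $\epsilon$, so the expected number of stretches after the first is at most $\epsilon/(1-\epsilon)$. By (1), each of them visits $v$ at most $1/(1-\epsilon)$ times in expectation. The total is at most $\epsilon/(1-\epsilon)+\epsilon/(1-\epsilon)^2<4\epsilon$. Drops only shorten trajectories. ∎

### C. Main Results

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $K\ge1$ and $0<\epsilon\le1/3$. If $G$ is $k$-connected with*
$$k\ge K^2\exp\Big(C\sqrt{\ln N\cdot\ln(\epsilon^{-1}\ln N)}\Big),$$
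*then $G$ has a $(K,\epsilon)$-resilient routing to any given destination.*

**Theorem 2.** *For every $K\ge3$, some $\lceil K/2\rceil^2$-connected network with $O(K^3\log K)$ nodes has no $(K,1/3)$-resilient routing.*

**Theorem 3.** *Let $N^{-1/16}\le\epsilon\le1/3$ and $k=\lfloor\exp(\frac12\sqrt{\ln N\ln(1/\epsilon)})\rfloor$. Some $k$-connected network with at most $N$ nodes has no $(1,\epsilon)$-resilient routing.*

Let $\kappa(N,K,\epsilon)$ be the least $k$ such that every $k$-connected network with at most $N$ nodes has a $(K,\epsilon)$-resilient routing. The three theorems give the following.

**Corollary 1.** *For fixed $\epsilon\le1/3$ and $K=\lceil N^\gamma\rceil$ with fixed $0<\gamma<1/3$, we have $\kappa=K^{2+o(1)}$. For large $N$, $K\le N^{1/4}$ and $N^{-1/16}\le\epsilon\le1/\ln N$, we have*
$$\ln\kappa=\Theta\Big(\ln K+\sqrt{\ln N\ln(1/\epsilon)}\Big).$$

## III. Limits of Resilient Routing

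In both networks below, resilience forces packets to drift away from the destination. They then revisit a small set too often.

**Lemma 1.** *Let $\mathbf X$ be $(1,1/3)$-resilient, and let $Z\subseteq V\setminus\{t\}$ have $k$ nodes. From some node of $Z$, a packet reaches $t$ without returning to $Z$ with probability at least $2/(3k)$.*

*Proof.* The destination is reachable from every node, so it is reached almost surely. Let $\theta$ be the largest of the probabilities in the statement. A packet started in $Z$ makes at least $1/\theta$ visits to $Z$ in expectation. By (1), it makes at most $3k/2$. ∎

### A. Dependence on the Number of Hijacked Nodes

*Proof of Theorem 2.* Put $r=\lceil K/2\rceil$, $k=r^2$ and $n=\lceil\log_2k\rceil+2$.

Each of the layers $1,\dots,n$ consists of $r$ disjoint cliques, whose nodes are numbered $1,\dots,k$. In the $i$th clique of a layer, the nodes numbered $(i-1)r+1,\dots,ir$ are *gates*. Layer $n+1$ is one clique $Z$, also numbered $1,\dots,k$, in which every node is a gate. Thus each layer has exactly one gate of each number. Join every node of layer $\ell\le n$ to the gate with the same number in layer $\ell+1$. Join $t$ to all gates of layer 1.

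The nodes with a given number form a connected set, and every other node has a neighbor in it. Deleting fewer than $k$ nodes leaves one such set intact. Hence the network is $k$-connected.

Suppose that a $(K,1/3)$-resilient routing exists. Take a node $u$ in layer $\ell$, where $2\le\ell\le n$. Let $A$ consist of the gates of its clique other than $u$. If $u$ is a gate, add its $r$ neighbors in layer $\ell-1$. Then $|A|\le2r-1\le K$. A packet from $u$ that avoids $A$ must leave the clique into layer $\ell+1$.

So, whenever a packet enters one of these layers, its next change of layer is an increase with probability at least $2/3$. Observed at changes of layer, $2^{-\ell}$ is then a supermartingale. From layer $n$, the packet reaches layer 1 before $Z$ with probability at most $2^{1-n}\le1/(2k)$. This contradicts Lemma 1. ∎

### B. Dependence on the Network Size

*Proof of Theorem 3.* Put $\rho=\sqrt{\ln N/\ln(1/\epsilon)}\ge4$ and $n=\lceil\rho\rceil+1$. Take the complete $k$-ary tree of depth $n$ rooted at $t$, and join every leaf to every node of a new $k$-clique $Z$. The number of nodes is at most $3k^n\le3N^{1/2+1/\rho}\le N$.

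After fewer than $k$ deletions, every surviving inner node has an intact child subtree, and $Z$ has a survivor. Hence the network is $k$-connected.

To reach $t$ from $Z$ without returning to $Z$, a packet must enter a leaf and then visit its $n-1$ ancestors other than $t$ in order. Under a $(1,\epsilon)$-resilient routing, the strong Markov property bounds the probability of this by $\epsilon^{n-1}\le\epsilon^\rho\le k^{-2}$. Since $k\ge2$, this contradicts Lemma 1. ∎

## IV. Construction of a Resilient Routing

The problem would be trivial if a switch that cannot be hijacked were adjacent to every node. We call such an imaginary switch a *hub*. We start with one hub adjacent to all of $V$. Level by level, we replace hubs by real nodes and by hubs of a lower level, until none remain.

### A. Parameters

Set
$$\delta=\frac{\epsilon}{C_1\ln N},\quad B=e^{3\sqrt{\ln N\ln(1/\delta)}},\quad L=\Big\lfloor\frac{\ln N}{\ln B}\Big\rfloor,\quad q=\frac{\sqrt k}{B^8},\quad p=B^{-2}.$$
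Here $C_1$, and $C_2$ below, are large absolute constants on which no implied constant depends. By taking $C$ large in Theorem 1, we may assume
$$k\ge K^2B^{C_2}.\tag{2}$$
Then $B\le N$, so $L\ge1$. Also $L\ln(1/\delta)\le(\ln B)/9$, which gives
$$B\ge\delta^{-9L}\ge(C_1\ln N)^9.\tag{3}$$

We write $a\lesssim b$ if $a\le B^cb$ for an absolute constant $c$. By (2) and (3), any quantity that is $\gtrsim\sqrt k$ is much larger than $\ln N$. "With high probability" means with probability at least $1-N^{-10}$. Distances between distributions are in total variation.

### B. A Shallow Hierarchy

Let $\mathcal F$ be a family of node sets, called *blocks*, each with at least $k/B^6$ nodes. A *unit* is a block or a single node. There are two kinds of *cluster over $\mathcal F$*.

A **tree cluster** consists of disjoint blocks arranged in a tree, together with further nodes called *pendants*. Blocks adjacent in the tree are joined by a matching of at least $q$ links. Each pendant is attached to a block in which it has at least $q$ neighbors. A single block is a tree cluster.

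An **expander cluster** is a simple bipartite graph $H$ whose vertices are units, each occurring at most once on each side. It must satisfy three conditions.

1. Each edge $xy$ is represented by a link $ab$ of $G$ with $a\in x$ and $b\in y$. An end that represents a block is called a *port*. The ports of all edges and the single-node vertices of $H$ are all distinct nodes.
2. All degrees are at least $q$. Degrees on the same side differ by a factor of at most $2B^4$.
3. Every cut has at least $B^{-4}$ times as many edges as the smaller of the degree sums of its two sides.

We identify a cluster with the union of its blocks and nodes.

**Lemma 2.** *There are families of blocks $\mathcal F_0=\emptyset,\mathcal F_1,\dots,\mathcal F_D=\{V\}$ with $D\le3L$ such that each $P\in\mathcal F_\ell$ is contained in a cluster $Q(P)$ over $\mathcal F_{\ell-1}$. For each $\ell$, every node lies in $Q(P)$ for at most 11 blocks $P\in\mathcal F_\ell$.*

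The proof is in Appendix A. It is the only place where connectivity is used. The size and overlap bounds imply $|\mathcal F_\ell|\le N$.

### C. Relays

A *hub over $\mathcal F$* is an extra state that belongs to one block of $\mathcal F$ and is adjacent to exactly the nodes of that block. A block may have several hubs.

Let $Q$ be a cluster over $\mathcal F$, and let $\mu$ be a distribution on $Q$. A *relay to $\mu$* imitates a hub that forwards according to $\mu$. It has the following parts.

- Its *internal states* are hubs over $\mathcal F$ and nodes of $Q$ outside the support of $\mu$.
- Each internal state has transition probabilities to adjacent states that are internal or in the support of $\mu$.
- Each node $a\in Q$ has an *entry distribution* on the internal states adjacent to $a$.

A *run* starts at an internal state or from an entry distribution. It ends at its *exit*, the first state that is not internal. We require the following, with $\eta=B^c/\sqrt k$ for a suitable absolute constant $c$.

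- **(R1)** Every run ends almost surely, and its exit law is within $5\delta$ of $\mu$. It visits each hub $O(\delta^{-2})$ times in expectation.
- **(R2)** A run from an entry visits any given internal node with probability at most $\eta$.
- **(R3)** A run from an internal state $u$ visits any given set $A\not\ni u$ of internal nodes with probability at most $O(\delta)+\eta|A|$.

A node has only one row of dispatch ratios, so different relays must use different nodes. We call disjoint random subsets of $Q$ *pools* if the nodes choose independently which of them, if any, to join, and join each with probability $p$.

**Lemma 3.** *Given a cluster $Q$ and seven pools, the following holds with high probability. Let $\alpha$ and $\mu$ be any distributions on $Q$, with $\mu$ supported outside the pools. Then there is a relay to $\mu$, with internal nodes in the pools and at most six hubs per block, such that:*

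*(a) a run entered from a node with law $\alpha$ has exit law exactly $\mu$;*

*(b) a run from any entry exits at $v$ with probability at most $4\mu(v)$.*

The proof is in Appendix B. A packet may pass through many relays, so we next make the error from an entry much smaller. Put $J=\lceil3\log_2N\rceil$.

**Lemma 4.** *Given a cluster $Q$ and $8J$ pools, the following holds with high probability. For every $\mu$ on $Q$ supported outside the pools, there is a relay to $\mu$ with internal nodes in the pools and at most $6J$ hubs per block. From every entry, its exit law is within $N^{-3}$ of $\mu$.*

*Proof.* Give eight pools to each of $J$ stages. For $1\le j<J$, let $\alpha_j$ be uniform on the eighth pool of stage $j$. With high probability this pool has $\gtrsim\sqrt k$ nodes. Let $\alpha_0$ be arbitrary and $\alpha_J=\mu$.

Stage $j$ is the relay of Lemma 3 for the pair $(\alpha_{j-1},\alpha_j)$. Packets enter at stage 1. For $j<J$, an exit of stage $j$ forwards by its entry distribution for stage $j+1$.

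By (R1), the exit laws of any two entries to a stage are within $10\delta\le1/2$ of each other. So each stage at least halves the distance between two laws. By (a), it maps $\alpha_{j-1}$ to $\alpha_j$. The final error is therefore at most $2^{-J}\le N^{-3}$.

Each stage is run at most once, which gives (R1). It also gives (R2), where (b) covers the nodes between stages. For (R3), the starting stage and its exit contribute one term $O(\delta)$, by (R3) and (R1) for that stage. All later stages are run from entries, so they contribute at most $\eta$ per node. ∎

### D. Proof of Theorem 1

*Allocating the nodes.* Fix the hierarchy of Lemma 2. A *label* specifies four things: a level $\ell$, one of the at most 11 clusters of that level containing the node, a hub index at most $B$, and one of $8J$ pools.

Each node independently takes at most one label, each label having probability $p$. By (3) there are at most $B^2/2$ labels, so $t$ is unlabeled with probability at least $1/2$. By a union bound, we can fix a labeling in which $t$ is unlabeled and the conclusion of Lemma 4 holds for every level, cluster and hub index.

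*The induction.* For $\ell=D,\dots,0$ we build a Markov chain on $V$ and on hubs over $\mathcal F_\ell$. It moves only between adjacent states and is absorbed at $t$. With $j=D-\ell$, it satisfies:

1. Each block has at most $\delta^{-j}$ hubs.
2. From any state, each hub is visited at most $\delta^{-3j}$ times in expectation.
3. $h(u,A)\le c_1j\delta$ for every state $u$ and every set $A\subseteq V\setminus\{u,t\}$ with $|A|\le K$, where $c_1$ is an absolute constant.
4. No transition leads to a node whose label has level at most $\ell$.

By (3), the bounds in properties 1 and 2 are at most $B$. Since $D\le3\ln N$, the bound in property 3 is at most $\epsilon$ when $C_1\ge3c_1$. Level 0 has no hubs, so its chain is the required routing.

At level $D$, every node other than $t$ forwards to one hub of $V$, and that hub forwards to $t$. All four properties hold.

Now take the chain at level $\ell\ge1$, and put $W=\delta^{-3j}$. Replace each hub $z$ of each block $P$ by a relay from Lemma 4 in $Q(P)$, with $\mu$ equal to the row of $z$. Use the pools reserved for $z$. Replace each transition from a node $a$ to $z$ by the entry distribution of $a$.

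By property 4, the old chain never enters these pools. So they avoid the support of $\mu$, and overwriting the rows of their nodes affects no other trajectory. Property 4 holds again at level $\ell-1$. The number of hubs per block grows by a factor of at most $11\cdot6J\le1/\delta$, which gives property 1.

*Coupling.* Regard a run of the relay for $z$ as one visit to $z$. Couple the new and old chains by coupling each exit optimally with the corresponding step from $z$. If the new chain starts inside the relay for $z$, start the old chain at $z$.

A run in progress at the start breaks the coupling with probability at most $5\delta$. Each other run breaks it with probability at most $N^{-3}$. The old chain makes at most $NB^2\le N^2$ hub visits in expectation. So the coupling fails with probability at most $5\delta+1/N\le6\delta$. In particular, the new chain can reach $t$ from every state, and all its expected visit counts are finite.

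Let $W^*$ be the largest expected number of runs of one relay, over all relays and starting states. Splitting the trajectory at the failure of the coupling gives $W^*\le W+6\delta W^*$, so $W^*\le2W$. By (R1), each new hub is visited $O(W\delta^{-2})\le W\delta^{-3}$ times in expectation. This is property 2.

*Loss.* A packet is lost only if the coupling fails, the old chain loses it, or it visits an internal node that belongs to $A$. By (R3), the last event occurs during an initial run with probability at most $O(\delta)+K\eta$. Each internal node belongs to one relay, so by (R2) it occurs during later runs with probability at most $2WK\eta$. By (2), $WK\eta\le\delta$. Hence the loss increases by $O(\delta)$, which is property 3. ∎

### E. A Practical Special Case

Layered networks admit a much simpler rule, with nearly linear tolerance.

**Proposition 2.** *Let $k\le N$. Suppose the nodes other than $t$ can be ordered so that each is adjacent to $t$ or has at least $k$ earlier neighbors. Then some loop-free routing satisfies $h(u,A)\le3|A|\ln N/k$ for all $u$ and all $A\subseteq V\setminus\{u,t\}$.*

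*Proof.* We may assume $\theta=2\ln N/k<1$. Neighbors of $t$ forward to $t$. Every other node lists $k$ earlier neighbors from latest to earliest, and gives the $j$th one the ratio $\theta(1-\theta)^{j-1}$. The remaining mass, at most $N^{-2}$, goes to any of them.

We show by induction that a packet from the $i$th node visits a given other node $v\ne t$ with probability at most $\theta+iN^{-2}$. Suppose that $j$ listed neighbors are later than $v$. Neighbors earlier than $v$ never lead to $v$, so the probability is at most
$$\big(1-(1-\theta)^j\big)\big(\theta+(i-1)N^{-2}\big)+\theta(1-\theta)^j+N^{-2}\le\theta+iN^{-2}.$$
A union bound over $A$ finishes the proof. ∎

## V. Conclusion

High connectivity lets one fixed table of dispatch ratios protect every source from unknown hijacked nodes. In the worst case over undirected networks, the connectivity required grows quadratically with the number of those nodes and faster than any power of $\log N$.

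Several questions remain open. For constant $\epsilon$, our bounds on the size-dependent factor differ by $\sqrt{\ln\ln N}$ in the exponent. We show that each factor in Theorem 1 is needed, but not that their product is. We also give no useful bound on route length, and we do not know whether polylogarithmic connectivity suffices against one node in regular networks.

## Appendix

### A. Proof of Lemma 2

A *fan* at a unit $x$ is a set of links, each having an *inner end* in $x$ and an *outer end*. It must be a star if $x$ is a node, and a matching if $x$ is a block.

**Lemma 5.** *Let $\mathcal P$ be a partition of $V$ into $m$ units, and let $\mathcal X$ be a family of at most $m$ disjoint units. Let $\lfloor k/B^6\rfloor\le f\le k$. Suppose each $x\in\mathcal X$ has a fan of $f$ links with at most $\sqrt f/B$ outer ends in any part of $\mathcal P$. Then there are expander clusters, whose left vertices are in $\mathcal X$ and whose right vertices are nodes or blocks of $\mathcal P$, such that:*

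*(a) their left sides are disjoint, have at least $B^2$ vertices each, and cover all but $O(m/B^2)$ members of $\mathcal X$;*

*(b) every node lies in at most five of them;*

*(c) any of them that has no block as a vertex has at least $f/B^5$ nodes.*

*Proof. Separating the ends.* Color the nodes 0 or 1 at random. By Chernoff's bound, there is a coloring in which each $x$ has a color $i(x)$ such that at least $f/8$ of its fan links go from inner color $i(x)$ to outer color $1-i(x)$. Keep only those links, and treat the two values of $i(x)$ separately. Within each class, no inner end is an outer end.

*Choosing distinct ports.* Put $d=\lfloor\sqrt f\rfloor$. Let $Y$ initially be the set of single-node parts of $\mathcal P$. Process the units $x$ of the class in turn, building two bipartite graphs.

- Suppose at least $f/16$ kept links of $x$ end outside $Y$. They then reach at least $B\sqrt f/16\ge d$ different blocks. Choose $d$ links to different blocks, join $x$ to these blocks in $H_1$, and add the outer ends to $Y$.
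- Otherwise, choose $\lceil f/16\rceil$ kept links that end in $Y$. Join $x$ in $H_2$ to their outer ends, regarded as single nodes.

Both graphs are simple and satisfy condition 1 for expander clusters. The graph $H_1$ has at most $m$ right vertices, and $H_2$ has at most $m(d+1)$.

*Decomposing.* Take either graph, and let $d_0\ge d$ be its common left degree. Give each left vertex weight $w=d_0$, and each right vertex $y$ weight $w(y)=\max\{\deg y,\sqrt f\}$. In both cases the total weight is $O(md_0)$.

Group the right vertices into at most $B$ groups, with weights in each group within a factor of two. Each left vertex joins the group in which it has the most neighbors, and discards its other edges. It retains at least $d_0/B$ edges. Each group with its left vertices forms a *piece*.

While some piece has a cut $(S,S')$ with fewer than $B^{-4}\min\{w(S),w(S')\}$ edges, split it along that cut. Charge the deleted edges to the lighter side in proportion to weight. A vertex is on the lighter side $O(\log N)\le B$ times, so $O(md_0/B^3)$ edges are deleted. Hence $O(m/B^2)$ left vertices end up isolated.

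Consider a final piece $S$ with at least two vertices. It is connected, and it satisfies condition 3 because weights are at least degrees. For $v\in S$,
$$\deg_S v\ge B^{-4}\min\{w(v),w(S\setminus v)\}.$$
Since $w(S\setminus v)\ge d\deg_Sv>B^4\deg_Sv$, the minimum must be $w(v)$. Thus $B^{-4}w(v)\le\deg_Sv\le w(v)$. As $B^{-4}d\ge q$, condition 2 follows, and the piece has at least $q\ge B^2$ left vertices. These pieces are our clusters, and (a) holds.

A node lies in at most one left unit, and in at most one right unit of each of the four graphs. This gives (b). A cluster without blocks comes from $H_2$, so it has at least $B^{-4}f/16$ right vertices. This gives (c). ∎

*Proof of Lemma 2.* We work in rounds, maintaining a partition $\mathcal P$ of $V$ into blocks and single nodes. Initially all parts are single nodes. After $i$ complete rounds there will be at most $N/B^i$ parts, and each block will have at least $22^{-i}k/B^5$ nodes. So at most $L$ rounds are completed, and by (3) all blocks have at least $k/B^6$ nodes.

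Put $f=\lfloor k/B^6\rfloor$, and consider a round that starts with $m$ parts.

*Step 1: tree clusters.* Join two blocks if there is a matching of at least $q$ links between them, and take a spanning tree of each component. Attach each single-node part that has at least $q$ neighbors in some block to one such block. This gives disjoint tree clusters. If one of them is $V$, stop.

*Step 2: fans.* Call a tree cluster *small* if it has at most $B^2$ blocks. At most $m/B^2$ tree clusters are not small.

Let $U$ be the union of the blocks of a small tree cluster. Suppose $|V\setminus U|<f$. Then there are no other blocks, and each node outside $U$ has at least $(k-f)/B^2\ge q$ neighbors in one block of $U$. We would have stopped in Step 1.

So both $U$ and $V\setminus U$ have at least $f$ nodes. A set of fewer than $f$ nodes covering all links between them would disconnect $G$. By König's theorem, they are joined by a matching of $f$ links, which we take as the fan of the cluster. No block outside $U$ was joined to a block of $U$, so this fan has at most $B^2q\le\sqrt f/B$ outer ends in any part.

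For an unattached single-node part, take any $k$ of its links as its fan. At most $q\le\sqrt k/B$ of them end in any part.

*Step 3: expander clusters.* Apply Lemma 5 to the small tree clusters, now regarded as blocks, with fan size $f$. Apply it again to the unattached single-node parts, with fan size $k$.

*Step 4: the new partition.* Consider the expander clusters, together with the tree clusters that did not become left vertices. There are $O(m/B^2)$ such sets. They cover all but $O(m/B^2)$ nodes, and each node lies in at most 11 of them. Each set contains an old block or, by (c), has at least $k/B^5$ nodes.

Assign each covered node to a uniformly random set containing it. By Chernoff's bound, in some outcome every set retains at least $1/22$ of its nodes. The retained subsets are the new blocks, and uncovered nodes remain single. There are at most $m/B$ parts, as claimed.

Each complete round produces two levels. The first consists of the tree clusters and the old blocks, and the second consists of the new blocks. A block carried over from the previous level, or a subset of one, lies in a one-block tree cluster. The last round produces the level $\{V\}$. Hence $D\le2L+1\le3L$. ∎

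### B. Proof of Lemma 3

#### 1) Implementing moves through ports

For each kind of cluster we describe a chain of *moves* between hubs and nodes. Most moves use a link of $G$. If such a move starts or ends at a hub, the corresponding end of the link is a node of the hub's block, called a *port* of that hub. Every port serves only one hub.

A port at which no link is used in the outgoing direction forwards to its hub. Any other port forwards to its hub with probability $1-\delta$ and crosses its link with probability $\delta$. In tree clusters a port may have several outgoing links, all used in one direction only. It then chooses among them in proportion to the probabilities of their moves.

An attempt at a move therefore succeeds with some probability $\rho\ge\delta/2$, and otherwise returns to the state where it began. Let each state choose its attempts with probabilities proportional to $\pi/\rho$, where $\pi$ is the desired probability of the move. The first successful attempt then has the desired law. Up to that success, a given move is attempted $\pi/\rho\le2\pi/\delta$ times in expectation.

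Thus the implementation multiplies expected numbers of visits and link uses by at most $2/\delta$. A port is visited only during attempts at its moves. A run started at a port steps to a hub with probability at least $1-\delta$. So it suffices to analyze the chain of moves, and to add $\delta$ to the probability bounds for a start at a port.

#### 2) Tree clusters

Root the tree at a block $R$. Give each block $P$ two hubs, $P^\uparrow$ and $P^\downarrow$. Within $P$, the pools $U_1$ and $U_2$ supply the outgoing and incoming ports of $P^\uparrow$. The pools $U_3$ and $U_4$ do the same for $P^\downarrow$.

By Chernoff's bound, with high probability each of the following sets has $\gtrsim\sqrt k$ members:

- the matching links from $U_1$ in a child to $U_2$ in its parent;
- the matching links from $U_3$ in a parent to $U_4$ in its child;
- the neighbors of a pendant in its block that lie in $U_2$, and those that lie in $U_3$;
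- the sets $P\cap U_2$ and $P\cap U_4$.

A move along a tree edge, or to or from a pendant, uses a uniformly random link of the appropriate set. A move between the two hubs of a block passes through a uniformly random incoming port of the second hub.

The nodes and pendants of $P$ enter at $P^\uparrow$. The hub $P^\uparrow$ moves to the upward hub of its parent, and $R^\uparrow$ moves to $R^\downarrow$.

Let $\mu^+(P)$ be the mass of the subtree of $P$, including pendants. Omit $P^\downarrow$ if this mass is zero. Otherwise $P^\downarrow$ moves

- to the downward hub of a child $P'$ with probability $\mu^+(P')/\mu^+(P)$;
- to a node or pendant $v$ of $P$, which is an exit, with probability $\delta\mu(v)/\mu^+(P)$;
- to $P^\uparrow$ with the remaining probability.

An excursion from $R^\downarrow$ exits at $v$ with probability $\delta\mu(v)$, and returns with probability $1-\delta$. Every entry leads to $R^\downarrow$, so its exit law is exactly $\mu$. This proves (a) and (b).

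From any hub, the run exits before reaching $R^\downarrow$ with probability at most $\delta$. That initial segment, and each later excursion, passes through each hub at most once. So the chain of moves visits each hub at most $1+1/\delta$ times in expectation, which gives (R1).

Each arrival at a hub or departure from it uses a given port of that hub with probability $\lesssim k^{-1/2}$. All internal nodes are ports, so (R2) and (R3) follow.

#### 3) Expander clusters: the core

For a function $g$ on the vertices of a graph, put
$$\mathcal D(g)=\sum_{\text{edges }xy}(g(x)-g(y))^2,\qquad \operatorname{Var}(g)=\min_c\sum_x\deg(x)(g(x)-c)^2.$$
The *gap* of the graph is the minimum of $\mathcal D/\operatorname{Var}$ over nonconstant $g$. By Cheeger's inequality [13] and condition 3, $H$ has gap at least $B^{-8}/2$.

We use the matrix Chernoff bound [12, Theorem 1.1] in the following form. Let $\mathcal Q=\sum_i\mathcal Q_i$ be a sum of positive semidefinite forms on $\mathbb R^n$ with $\mathcal Q_i\le\beta\mathcal Q$. Keep each term independently with probability $\rho$. Then the kept sum is at least $\rho\mathcal Q/2$, except with probability $ne^{-\rho/(8\beta)}$.

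Let $d_L,d_R\ge q$ be the minimum left and right degrees of $H$. Independently keep

- each edge with probability $p^2$;
- each left vertex with probability $pq/d_R$;
- each right vertex with probability $pq/d_L$.

By condition 1, and using extra coins where needed, we can do this so that all kept single nodes and all ports of kept edges lie in the first pool. Call the resulting graph the *core*.

Expose the three samplings in the order listed. With high probability, each multiplies every affected degree by its rate, up to a factor of two. So core degrees lie between $d=\lfloor p^3q/4\rfloor\gtrsim\sqrt k$ and some $\Delta\lesssim d$. We show that each sampling also leaves the gap $\gtrsim1$ with high probability. Primes denote quantities after the sampling.

*Sampling edges.* Each term of $\mathcal D$ is at most $2\operatorname{Var}/q\lesssim\mathcal D/\sqrt k$. Hence $\mathcal D'\ge p^2\mathcal D/2\gtrsim\operatorname{Var}\ge\operatorname{Var}'$.

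*Sampling left vertices.* The rate is $\rho=pq/d_R$. Let $\operatorname{Var}_R$ be defined like $\operatorname{Var}$, but summing over right vertices only. For each left vertex $x$, put
$$\mathcal Q_x(g)=\min_c\sum_{y\sim x}(g(y)-c)^2 .$$
Then $\mathcal Q=\sum_x\mathcal Q_x$ is the minimum of $\mathcal D$ over the values on the left side. So $\mathcal Q\gtrsim\operatorname{Var}_R$, while $\mathcal Q_x\lesssim\operatorname{Var}_R/d_R$. Since $\rho d_R\gtrsim\sqrt k$, the matrix Chernoff bound gives
$$\mathcal D'\ge\rho\mathcal Q/2\gtrsim\rho\operatorname{Var}_R\ge\operatorname{Var}'_R/2 .$$
Summing $(g(x)-c)^2\le2(g(x)-g(y))^2+2(g(y)-c)^2$ over edges gives $\operatorname{Var}'\le2\mathcal D'+3\operatorname{Var}'_R\lesssim\mathcal D'$. Sampling right vertices is symmetric.

Let $\mathcal L$ be the Laplacian matrix of the core, and put $M=I-\mathcal L/(2\Delta)$. This is a symmetric, positive semidefinite stochastic matrix with spectral gap $\gtrsim1$. So there is an integer $T$, with $1/\delta\le T\lesssim1$, such that every row of $M^T$ is within $\ell_1$-distance $\delta$ of uniform.

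#### 4) Expander clusters: the moves

Give each side of $H$ three further pools, for *entry*, *exit* and *return* links. Consider any vertex $x$ of $H$, kept or not. Its edges independently lead to a core vertex and have all their ports in a prescribed pool, and the expected number that do so is at least $p^3q$. So with high probability we can choose $d$ links of each kind for every $x$. None of these random events depends on $\alpha$ or $\mu$.

Represent each block of the core by a hub. Give every block vertex of $H$ an entry hub and an exit hub as well. This uses at most six hubs per block.

Assign each node of $Q$ to one vertex $x$ of $H$ that contains it. Write $\alpha(x)$ and $\mu(x)$ for the masses assigned to $x$. Omit the exit hub and the exit and return links of $x$ if $\mu(x)=0$.

A node assigned to $x$ enters the core over a uniformly random entry link of $x$, passing through the entry hub if $x$ is a block. The exit links of $x$ lead from the core to $x$ itself if $x$ is a node, and to its exit hub otherwise. With probability $\delta$, an exit hub exits at a node assigned to $x$, chosen in proportion to $\mu$. Otherwise it takes a uniformly random return link to the core.

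We define the moves of core vertices by a flow. Put $\nu(x)=\mu(x)/\delta$ for blocks and $\nu(x)=\mu(x)$ for nodes. Each entry, exit and return link of $x$ carries flow
$$\alpha(x)/d,\qquad \nu(x)/d,\qquad (\nu(x)-\mu(x))/d,$$
respectively. Let $\iota(y)$ and $\omega(y)$ be the resulting inflow and outflow at a core vertex $y$. Both vectors have total $\sum_x\nu(x)\le1/\delta$, and their entries are at most $1/(\delta d)$. Define
$$\phi=\frac{2T}{(\delta d)^2}+\frac1{2\Delta}\sum_{i\ge0}M^i(\iota-\omega).$$

On vectors of sum zero, $M^T$ shrinks the maximum norm by a factor $\delta$. So the second term is at most $T/(\delta d^2)$ in absolute value, and
$$\mathcal L\phi=\iota-\omega,\qquad T/(\delta d)^2\le\phi\le3T/(\delta d)^2 .$$

Send flow $\phi(y)$ from $y$ to each of its core neighbors. The first identity says that flow is conserved at $y$. Let $y$ choose its moves in proportion to its outgoing flows. Its total flow $F(y)$ satisfies
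$$(T+1)/d\le F(y)\lesssim k^{-1/2}.\tag{4}$$
It takes an exit link with probability at most $\delta/T$, and otherwise moves to a uniformly random core neighbor.

The core is connected, so runs end almost surely. The conservation equations then have a unique solution. Hence the flows are the expected numbers of moves in a run entered with law $\alpha$. This proves (a).

#### 5) Expander clusters: arbitrary starts

Insert idle steps, not counted as visits, so that the walk inside the core follows $M$. From a core vertex, stop after $T$ steps or on leaving the core, whichever comes first. Leaving has probability at most $\delta$, so the stopped state is within $3\delta/2$ of uniform on the core. The stopped laws from any two core vertices are therefore within $3\delta$ of each other.

By (a), $\mu$ is a mixture of exit laws from core vertices. So the exit law from a core vertex, an entry or an entry hub is within $3\delta$ of $\mu$. From an exit hub it is within $4\delta$, and from a port within $5\delta$.

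Fix a core vertex $y$. Let $g(u)$ be the expected number of moves into $y$ in a run from $u$, and let $\bar g$ be the maximum over all starts. A single move lands on $y$ with probability at most $1/d$. So for core vertices $u,u'$,
$$g(u)\le g(u')+T/d+3\delta\bar g .$$
A run entered with law $\alpha$ visits $y$ exactly $F(y)$ times in expectation, so some core vertex $u'$ has $g(u')\le F(y)$. A run started outside the core either exits or enters the core, and on entering it lands on $y$ with probability at most $1/d$. Hence $\bar g\le F(y)+(T+1)/d+3\delta\bar g$. By (4),
$$\bar g\le4F(y).\tag{5}$$

For an exit hub, whose flow is at most $1/\delta$, the same argument gives $\bar g\le1/\delta+1+3\delta\bar g$. An entry hub is visited at most once. So the chain of moves visits every hub $O(1/\delta)$ times in expectation, which completes (R1).

By (5), a run from an entry uses each exit link at most four times its flow in expectation. This proves (b).

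It remains to bound visits to internal nodes. By (4) and (5), each core node other than the start is visited with probability $\lesssim k^{-1/2}$. A core, entry or return link is chosen with probability at most $1/d$ on each visit to its tail, so its expected use is $\lesssim k^{-1/2}$. By (5), the same bound holds for exit links, apart from the first move of a run that starts in the core. That move makes at most $(2/\delta)(\delta/T)\le2\delta$ attempts on exit links in expectation, in total.

Each port lies on a single link, and a run from an entry has no exceptional first move. This proves (R2) and (R3). ∎
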